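# Privacy Preservation Against Finite-Order Observers in the Static Average Consensus Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact average consensus among $N\ge3$ agents when one of them, acting passively, hears every message. Esteki and Kia showed that a second-order observer then extracts any chosen reference value from their algorithm, even under admissible, locally chosen additive perturbations. We ask how large an observer an arbitrary algorithm can force. States are real numbers, and the agents and the observer use piecewise analytic maps. Privacy means that the observer's estimate converges to another agent's reference value with probability zero. With $n$ states per agent, there are three regimes.

- Without perturbations, an observer with $Nn+1$ states recovers all reference values almost surely.
- With perturbations of any finite duration, $(N-1)n(n+1)/2+Nn+1$ states recover them with positive probability. We construct an algorithm of this kind that is private against $\lfloor (N-1)/2\rfloor n^2-O_N(n)$ states, so the leading constant is sharp for odd $N$.
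- With perturbations that never stop, seven states per agent give privacy against observers of every finite order.

The constructions work on every known, strongly connected and weight-balanced digraph. They use no secure channel and no hardness assumption.

## 1 Introduction

We consider agents $\mathcal V=\{1,\dots,N\}$, $N\ge 3$, that broadcast to their neighbors over a strongly connected and weight-balanced digraph $\mathcal G$. Agent $i$ holds a reference value $\mathsf r^i$. The agents want to compute $\mathsf r^{\rm avg}=\frac1N\sum_j\mathsf r^j$ while hiding their reference values from the following adversary.

**Definition 1 (Malicious agent of order $m$).** A malicious agent follows the algorithm, knows the graph and all update rules, and hears every message in the network. It has order $m$ if, besides running the algorithm, it processes what it hears with a possibly nonlinear, time-varying observer that has $m$ real states (see Section 2). □

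Most private algorithms are built around the Laplacian iteration [2]
$$x^i(k+1)=x^i(k)-\Delta\sum\nolimits_j \mathsf a_{ij}\big(x^i(k)-x^j(k)\big),\tag{1}$$
which converges to the average of its initial states for a small enough stepsize $\Delta>0$. Additive obfuscation signals for this iteration and its continuous-time version are studied in [4]–[6]. Esteki and Kia [1] observed that the dynamic consensus algorithm of [3] needs no such signals. Its free initial conditions already protect any agent with an out-neighbor that the malicious agent does not hear. They also showed that if the malicious agent hears $i$ and all out-neighbors of $i$, a second-order observer recovers $\mathsf r^i$, even under admissible, locally chosen additive perturbations [1, Theorem 3.5].

Other designs use zero-sum masks sent over private links [7], or likewise place conditions on the neighborhood of the protected agent [8]–[10]. Some restriction is unavoidable. Independent inputs remain conditionally independent under public discussion (see [11]), so a complete transcript that determines their sum determines each of them. Against an agent that hears everything, one can therefore only exploit limited resources. Encryption [12] exploits limited computing time, under a hardness assumption.

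In this paper the limited resource is the order of the observer. We ask how far the order two of [1] can be raised by changing the algorithm, and whether perturbations then contribute anything.

**Definition 2 (Privacy against order $m$).** An observer *recovers* $\mathsf r^i$ in an execution if its estimate of $\mathsf r^i$ converges to $\mathsf r^i$. An algorithm is *$m$-private* if, whichever agent is malicious, every observer of order $m$ recovers the reference value of each other agent with probability zero. □

For piecewise analytic maps and $n$ states per agent, the order that can be resisted is at most linear in $n$ without perturbations. It is quadratic in $n$ with perturbations of finite duration (Theorem 3.5), and unbounded if they never stop (Theorem 3.6). In the middle regime the threshold is $(N-1)n^2/2+O_N(n)$ for odd $N$. To leading order, the malicious agent needs one symmetric $n\times n$ matrix for each other agent, even if it targets only one of them.

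Definition 2 forbids exact recovery only, whereas [1] forbids any estimate. Our impossibility results therefore apply to stronger notions as well. Our finite-duration construction has an additional guarantee: for each fixed observer, references with the same average become statistically indistinguishable as a gain tends to infinity.

The closest earlier work is on the bounded storage model of cryptography [13]. Cachin and Maurer [14], and later Guan and Zhandry [15], obtained key agreement against an eavesdropper with quadratically more bits of memory than the parties. Dziembowski and Maurer [16] proved this gap optimal for a single public stream. Dodis, Quach and Wichs [17] showed that more rounds give much larger gaps. These results count bits and tolerate a small failure probability, so they neither imply nor follow from ours.

We borrow the storing of simulated states from [16], the repeated attempts to sample a common stream entry from [14], [17], and bivariate polynomial keys from [18], [19]. The linear bound is a dimension count in the spirit of generic observability [20]. To our knowledge, the quadratic bound for an arbitrary finite number of rounds is new. So is the pooling of all agents' memories over public links, which attains its leading constant for odd $N$.

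## 2 Problem Setting

As in [1], $\mathsf a_{ij}>0$ means that agent $i$ hears agent $j$, and then $j\in\mathcal N^i_{\rm out}$. Agents other than the malicious one are called *honest*.

A map between Euclidean spaces is *piecewise analytic* if its domain is a countable disjoint union of Borel sets, on each of which it agrees with a real-analytic map defined on an open superset. We may take these supersets to be connected. The class is closed under composition and under fixing arguments. It contains polynomials, divisions, saturations, comparisons, quantizers and all Borel maps with countably many values. Some regularity is necessary, since a Borel bijection packs any number of states into one.

An *algorithm of order $n$* has states $s^i(k)\in\mathbb R^n$ and scalar messages $y^i(k)$, with
$$s^i(0)=\iota^i(\mathsf r^i,\theta^i),\qquad y^i(k)=\eta^i_k(s^i(k)),\qquad s^i(k+1)=F^i_k\big(s^i(k),\{y^j(k)\}_{j\in\mathcal N^i_{\rm out}},f^i(k)\big).\tag{2}$$
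The maps are piecewise analytic and may depend on $\mathcal G$. One entry of $s^i(k)$ always equals $\mathsf r^i$, and another is the agreement state $x^i(k)$.

The initial parameters $\theta^i$ and the perturbations $f^i(k)$ are private finite-dimensional vectors. Their entries and the reference values are independent standard Gaussians, which the maps may transform. The algorithm is *exact* if $x^i(k)\to\mathsf r^{\rm avg}$ almost surely for all $i$. It has *duration $T$* if perturbations are absent for $k\ge T$; convergence may still be asymptotic. It is *intrinsic* if $T=0$. The algorithm of [1] is intrinsic of order $3$.

If agent $1$ is malicious, an *observer of order $m$* is a system
$$\zeta(k+1)=\Phi_k\big(\zeta(k),s^1(k),f^1(k),y(k)\big),\qquad \hat{\mathsf r}(k)=\Psi_k\big(\zeta(k),s^1(k)\big),\tag{3}$$
where $\zeta(k)\in\mathbb R^m$, $\zeta(0)=0$, $y=(y^1,\dots,y^N)$, and $\Phi_k,\Psi_k$ are piecewise analytic.

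We now describe our finite-duration algorithm. Fix an integer $d\ge1$ and a gain $g>0$, and let $h=\lfloor (N-1)/2\rfloor$. Every number that an agent *draws* is a new entry of its perturbation.

To *announce* a number, an agent places it in a one-state buffer that it broadcasts. The other agents copy it into their buffers along fixed shortest paths and use it, and then all buffers are cleared. This takes $O(N)$ steps, during which every message is that number or zero.

An *exchange* involves a sender $i$ and a set $S\not\ni i$ of receivers who hold a common number $\beta$. The sender draws $\alpha$. It then draws and announces, one at a time, the coefficients $P_{ab}$ of a polynomial $P$, where $0\le a<|S|d$ and $0\le b<d$. We call these announcements the *stream*.

During the stream, the sender accumulates the $d$ sums $\sum_aP_{ab}\alpha^a$. Each receiver is assigned its own $d$ values of $a$ and accumulates $\sum_bP_{ab}\beta^b$ for each of them. After the stream, $\alpha$ and $\beta$ are announced. The sender computes the *key*
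$$K=P(\alpha,\beta)=\sum\nolimits_{a,b}P_{ab}\alpha^a\beta^b.$$
Receiver $j$ computes the *share* $K^j$, the part of this sum with its assigned values of $a$. Thus $\sum_{j\in S}K^j=K$. The accumulators are then cleared.

A *session* is a pair $(\mathcal T,i)$, where $\mathcal T$ is a tree on a set $S$ of $h$ agents and $i\notin S$. The tree need not be a subgraph of $\mathcal G$. Number all sessions $1,\dots,L-1$.

**Algorithm A.** Each agent starts with the mask $\mu^i=0$.

1. For every set of $h$ disjoint pairs of agents, run the following *batch* $hL$ times. Each pair performs an exchange with a single receiver, who draws $\beta$. All $h$ streams are sent before any $\alpha$ or $\beta$ is announced. A pair whose successive keys in this stage are $K_1,K_2,\dots$ accumulates the *pads* $\pi_\ell=\sum_\rho\rho^\ell K_\rho$, for $0\le\ell<L$.
2. For each session $(\mathcal T,i)$, numbered $\ell$, a designated member of $S$ draws $\beta$. This number is passed along each edge of $\mathcal T$ by announcing $\beta+\pi_\ell$, using the pad of that edge. Then $i$ and $S$ perform an exchange. Agent $i$ adds $K$ to its mask, and each $j\in S$ subtracts $K^j$ from its mask.
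3. In every pair, one agent adds $\pi_0$ to its mask and the other subtracts it. At the time $T$ when this is complete, the agents set $x^i(T)=\mathsf r^i+g\mu^i$. They then run (1).

All maps in Algorithm A are polynomials. Since $\sum_i\mu^i=0$, it converges to $\mathsf r^{\rm avg}$ in every execution, at the rate of (1).

Each agent stores $\mathsf r^i$, the state $x^i$ (which holds the mask before time $T$), a buffer, one evaluation point, $d$ accumulators and $(N-1)L$ pads. The order is therefore
$$n=d+c_N,\qquad c_N=4+(N-1)L\le N^N .$$

## 3 Privacy Preservation Analysis

We first prove that Algorithm A is private, and then construct an observer for an arbitrary algorithm. The arguments do not depend on the label of the malicious agent, so we take it to be agent $1$.

For random elements, $X\ll X'$ means that the law of $X$ is absolutely continuous with respect to the law of $X'$. A variable is *fresh* if it is a newly drawn, independent standard Gaussian. We write $\lambda$ for Lebesgue measure.

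We use the following consequence of Fubini's theorem repeatedly. Suppose that one step of a sequential experiment is changed so that, for every past, its old conditional law is absolutely continuous with respect to its new one. Then the old outcome is $\ll$ the new outcome. We call such a change a *replacement*. For example, $a+M\xi$ may be replaced by a fresh vector if $M$ is invertible and $\xi$ is fresh and used nowhere else.

**Lemma 3.1 (A compressed stream leaves one key free).**

(a) *Let $\omega$ be a standard Gaussian vector. Let $G$ and a scalar function $K$ be analytic on a connected open set $U$. Let $B\subset U$ be a Borel set on which $dK\notin\operatorname{span}dG$. Then, restricted to the event $\omega\in B$, we have $(G,K)\ll(G,\kappa)$ with $\kappa$ fresh.*

(b) *Let $P=(P_1,\dots,P_q)$ be bivariate polynomials with prescribed monomials and $D$ fresh coefficients in total. Let $z_1,\dots,z_q\in\mathbb R^2$ be fresh, and put $K_p=P_p(z_p)$. If $\varphi:\mathbb R^D\to\mathbb R^M$ is piecewise analytic and $M\le D-q$, then*
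$$(\varphi(P),z,K)\ll(\varphi(P),z,K'),$$
*where $K'$ is $K$ with one entry, chosen uniformly and independently, replaced by a fresh variable.*

*Proof.* (a) Near almost every point of $B$, the rank of $dG$ is constant. Such a point lies in a box with coordinates $(e,K,\dots)$ on which $G$ depends only on $e$. The law of $(G,K)$ on the part of $B$ in this box is therefore absolutely continuous with respect to $\nu\otimes\lambda$, for some finite measure $\nu$. Such a law is also absolutely continuous with respect to the product of its own first marginal and $\lambda$. Countably many boxes cover almost all of $B$, which proves (a).

(b) Fix $P$, and let $W$ be the kernel of the derivative at $P$ of the analytic piece of $\varphi$ containing $P$. Then $\dim W\ge q$. Let $\gamma_p(z_p)\in W^*$ be the functional $Q\mapsto Q_p(z_p)$, and let $\Gamma_p$ be its span as $z_p$ varies. A polynomial that vanishes everywhere is zero, so $\sum_p\Gamma_p=W^*$.

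Fix all points except $z_p$, and let $H_p$ be the span of the other $q-1$ functionals. Since $\gamma_p$ is polynomial in $z_p$, either $\Gamma_p\subset H_p$ or $\gamma_p(z_p)\notin H_p$ for almost every $z_p$.

Consequently, for almost every $z$, the inclusions $\gamma_p(z_p)\in H_p$ cannot hold for all $p$. If they did, the $q$ functionals would be linearly dependent and would span $W^*$, contrary to $\dim W\ge q$.

By Fubini's theorem, for almost every $z$ and almost every $P$, there is a $p$ such that $dK_p$ lies outside the span of $d\varphi$ and the $dK_{p'}$ with $p'\ne p$. Apply (a) to each piece and each $p$, with $G=(\varphi,(K_{p'})_{p'\neq p})$, and integrate over $z$. ∎

**Lemma 3.2 (A sufficient condition for privacy preservation).** *Let $m+n\le hd^2-h$. Then Algorithm A is $m$-private.*

*Moreover, fix an observer of order $m$ whose maps $\Phi_k$, $k<T$, do not depend on $g$. Fix two reference vectors with the same average and the same $\mathsf r^1$. The total variation distance between the two resulting laws of $(\zeta(k),\hat{\mathsf r}(k))_{k\ge T}$ tends to zero as $g\to\infty$.*

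*Proof.* Fix $\mathsf r^1$. Let the *record* $R$ consist of

- all perturbations of agent $1$, which we regard as drawn at the start;
- all announced numbers other than stream coefficients;
- the value of $(\zeta,s^1)$ at the end of the streams of each batch and each session.

The mask $\mu^1$ and, given $g$, the pair $(\zeta(T),s^1(T))$ are functions of $R$. The record and the masks depend neither on $g$ nor on the honest reference values. Put $\mu=(\mu^3,\dots,\mu^N)$. We claim that
$$\operatorname{law}(R,\mu)\ll\nu\otimes\lambda\quad\text{for some finite measure }\nu.\tag{4}$$

*Step 1: secure pairs.* Consider a batch whose pairs are all honest. Given the past, $(\zeta,s^1)$ at the end of its streams is a piecewise analytic function of the $hd^2$ coefficients. It has $m+n$ entries and does not depend on the evaluation points. By Lemma 3.1(b), we may replace one randomly chosen key of the batch by a fresh variable.

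Do so in every such batch, and condition on which keys were chosen. There are finitely many cases, so it suffices to prove (4) in each case.

Call a pair *secure* if at least $L$ of its keys were replaced. Since each batch is repeated $hL$ times, every set of $h$ disjoint honest pairs contains a secure pair. The keys of an honest pair affect $(R,\mu)$ only through its pads. Any $L$ columns of the matrix $(\rho^\ell)_{\ell,\rho}$ form an invertible Vandermonde matrix. We may therefore replace all pads of all secure pairs by fresh variables.

*Step 2: a secure tree.* List the honest agents as $v_1,\dots,v_{N-1}$ so that each connected component of the graph of secure pairs occupies consecutive positions. The pairs $\{v_a,v_{a+h}\}$, $1\le a\le h$, are disjoint, so one of them is secure. Its component contains $v_a,\dots,v_{a+h}$. Hence there is a tree $\mathcal T$ of secure pairs on a set $S$ of $h$ honest agents.

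Choose $o\in S$. The masks sum to zero and $R$ determines $\mu^1$. Given $R$, the vectors $\mu$ and $(\mu^j)_{j\ne1,o}$ are thus related by an invertible affine map, and we may prove (4) for the latter.

The pads $\pi_0$ of the $h-1$ edges of $\mathcal T$ occur only in the masks of $S$. They enter $(\mu^j)_{j\in S\setminus\{o\}}$ through the reduced incidence matrix of a tree, which is invertible. Replace these $h-1$ masks by fresh variables. The shares from sessions with tree $\mathcal T$ now play no further role.

*Step 3: the remaining agents.* Let $i\notin S$ be honest, and consider the session $(\mathcal T,i)$. Its pads are fresh and used nowhere else, so we may replace its announcements $\beta+\pi_\ell$ by fresh variables. Now nothing that agent $1$ receives up to the end of the stream depends on $(\alpha,\beta)$.

This stream has $hd^2$ coefficients. Lemma 3.1(b) with $q=1$ lets us replace its key by a fresh variable. Among the variables we retain, this key occurs only as a summand of $\mu^i$, so we may replace $\mu^i$ by a fresh variable. After doing this for every honest $i\notin S$, all retained masks are Gaussian and independent of the record. This proves (4).

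*Step 4: conclusion.* Let $p(R,\mu)$ be the density in (4), and put $\varrho=(\mathsf r^3,\dots,\mathsf r^N)$. Given $\mathsf r^1$ and $\mathsf r^{\rm avg}$, the observer's trajectory from time $T$ on is a function of $(R,\varrho+g\mu)$.

Under the same conditioning, $\varrho$ has a density. Hence $(R,\varrho+g\mu,\varrho)$ has a density with respect to $\nu\otimes\lambda\otimes\lambda$. For fixed values of the first two components, recovery of an honest $\mathsf r^i$ confines $\varrho$ to a hyperplane. Recovery therefore has probability zero.

For two fixed vectors $\varrho,\varrho'$, the total variation distance is at most
$$\frac12\iint\Big|p\big(R,\mu+\tfrac{\varrho-\varrho'}{g}\big)-p(R,\mu)\Big|\,d\mu\,d\nu(R).$$
This tends to zero by continuity of translation in $L^1$ and dominated convergence. ∎

We turn to the converse. The complete transcript keeps the honest states conditionally independent. We show that, locally, a summary of bounded dimension does the same.

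For an analytic map $X$ on a connected open set $\Omega$, let $\operatorname{rk}X$ be the largest rank of its Jacobian. This rank is attained outside a closed null set, so it does not change when $\Omega$ is shrunk. Put $\operatorname{rk}(X\mid Y)=\operatorname{rk}(X,Y)-\operatorname{rk}Y$. At almost every point, this is the dimension of $\operatorname{span}dX$ modulo $\operatorname{span}dY$. In particular, enlarging $Y$ cannot increase it.

We call $X_1,\dots,X_q$ *independent over $E$* if
$$\operatorname{rk}(X_1,\dots,X_q\mid E)=\sum\nolimits_j\operatorname{rk}(X_j\mid E).$$
In that case, almost every point lies in a coordinate box with coordinates $(e,u_1,\dots,u_q,\dots)$ on which
$$E=\varepsilon(e),\qquad X_j=\sigma_j(e,u_j),\tag{5}$$
with $\varepsilon$ and $\sigma_j$ analytic. To see this, take a point where the ranks involved are maximal. Choose a subvector $e$ of $E$ whose differentials form a basis of $\operatorname{span}dE$. Extend it by a subvector $u_j$ of $X_j$ to a basis of $\operatorname{span}(dE,dX_j)$. Independence says that the differentials of $(e,u_1,\dots,u_q)$ are linearly independent, so these functions extend to local coordinates. The derivatives of $E$ and $X_j$ along the coordinates omitted in (5) vanish.

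**Lemma 3.3 (A short summary preserves independence).** *Let $X_1,\dots,X_q$ have at most $n$ entries each and be independent over $E$. Let $E_0$ be a subvector of $E$. On any box as in (5), there is an analytic function $V$ of $e$, with at most $qn(n+1)/2$ entries, such that $X_1,\dots,X_q$ are independent over $(E_0,V)$.*

*Proof.* We start with $V$ empty and enlarge it in passes. Write $W=(E_0,V)$, which is a function of $e$, and let $\delta_j=\operatorname{rk}(X_j\mid W)\le n$.

If the $X_j$ are not independent over $W$, choose a minimal dependent subfamily $X_J$. By minimality, for each $j\in J$,
$$\operatorname{rk}(X_j\mid W,X_{J\setminus j})=\operatorname{rk}(X_J\mid W)-\sum_{l\in J\setminus j}\delta_l\le\delta_j-1.\tag{6}$$
For a constant vector $u^*$, define the simulated states
$$X^*(e)=\big(\sigma_l(e,u_l^*)\big)_{l\in J}.$$

If $u$ is a block of coordinates, then on almost every slice $u=u^*$, the rank of a map $X$ over a map $Y$ equals $\operatorname{rk}(X\mid Y,u)$. This follows from Fubini's theorem. Apply it first with $u=u_J$ and then with $u=u_{J\setminus j}$. For almost every $u^*$, we obtain
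$$\operatorname{rk}(X^*\mid W)=\operatorname{rk}(X_J\mid W,u_J)\le\sum_{j\in J}\delta_j$$
and, by (6),
$$\operatorname{rk}(X_j\mid W,X^*)\le\operatorname{rk}(X_j\mid W,X_{J\setminus j},u_{J\setminus j})\le\delta_j-1,\qquad j\in J.$$

Fix such a $u^*$. Append to $V$ entries of $X^*$ whose differentials generically form a basis of $\operatorname{span}dX^*$ modulo $\operatorname{span}dW$. This adds at most $\sum_{j\in J}\delta_j$ entries. It lowers every $\delta_j$ with $j\in J$ and raises none of the others.

The potential $\sum_j\delta_j(\delta_j+1)/2$ therefore falls strictly, and by at least the number of entries added. It starts at no more than $qn(n+1)/2$, which proves the lemma. ∎

**Lemma 3.4 (Sufficient conditions for loss of privacy).** *Consider an exact algorithm of order $n$.*

(a) *If it is intrinsic, an observer of order $Nn+1$ recovers all reference values almost surely.*

(b) *If it has finite duration, an observer of order $(N-1)n(n+1)/2+Nn+1$ recovers all reference values with positive probability.*

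*Proof.* We prove (b) first. Let $T$ be the duration, and let the finite-dimensional vector $\omega$ collect all reference values, initial parameters and perturbations.

There is a Borel set $B$ of positive measure on which the execution up to time $T$ uses a fixed piece of every map. Composing the analytic extensions of these pieces gives an analytic execution of the form (2) on an open set containing $B$. Let $\Omega$ be a connected component of this set that meets $B$ in positive measure. We will shrink $\Omega$ finitely many times to boxes as in (5). Countably many such boxes cover almost every point, so we can always keep $\Omega\cap B$ of positive measure.

*Step 1: up to time $T$.* We construct $\zeta(k)$, with $(N-1)n(n+1)/2$ entries, so that on $\Omega$
$$s^2(k),\dots,s^N(k)\ \text{ are independent over }\ (\zeta(k),s^1(k)).\tag{7}$$
This holds at $k=0$, because the initial states depend on disjoint sets of coordinates.

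Suppose that (7) holds at time $k$. The $f^j(k)$ are new coordinates, so the pairs $(s^j(k),f^j(k))$, $j\ge2$, are independent over $(\zeta(k),s^1(k),f^1(k))$. Each $y^j(k)$ depends only on $s^j(k)$, and a direct sum stays direct when we quotient by subspaces of its summands. The pairs are therefore independent over
$$E=\big(\zeta(k),s^1(k),f^1(k),y(k),s^1(k+1)\big),$$
whose last block is a function of the others.

Each $s^j(k+1)$ is a function of $E$ and the $j$th pair, so the new honest states are also independent over $E$. Apply Lemma 3.3 with $E_0=s^1(k+1)$, and let $\zeta(k+1)$ be $V$ padded with zeros. Setting this update to zero where $V$ is undefined gives a map of the form (3). This proves (7) at time $k+1$.

*Step 2: after time $T$.* The observer keeps $\zeta(T)$. It uses $Nn+1$ further states to record
$$Y_k=(s^1(T),y(T),\dots,y(k-1))$$
without loss, as follows. The vector $Y_k$ is a piecewise analytic function of the network state at time $T$, which has $Nn$ entries. As a function of $\omega$, it therefore has analytic pieces of rank at most $Nn$.

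By the constant rank theorem, $Y_k$ lies almost surely in a countable union of graphs of analytic functions, each over at most $Nn$ of its coordinates. The observer stores the index of the first graph containing $Y_k$, together with those coordinates. To update, it decodes $Y_k$, appends $y(k)$ and encodes again. These maps are piecewise analytic.

*Step 3: recovery.* Using (7) at time $T$, shrink $\Omega$ to a bounded box as in (5), with $E=(\zeta(T),s^1(T))$. Let $\mathbb Q$ be the probability measure on $\Omega$ that is uniform in the box coordinates. It has the same null sets as Lebesgue measure on $\Omega$. Under $\mathbb Q$, the honest states at time $T$ are conditionally independent given $E$.

Continue the execution from these states using the true maps. On $\Omega\cap B$, this is the true execution. Let $\mathcal F$ be the $\sigma$-field generated by $E$ and all $Y_k$. Each message is a function of one agent's state at time $T$ and of earlier messages, so conditioning on it preserves conditional independence. By induction and martingale convergence, $\mathsf r^2,\dots,\mathsf r^N$ are conditionally independent given $\mathcal F$ under $\mathbb Q$.

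The variable $c=N\limsup_kx^1(k)-\mathsf r^1$ is $\mathcal F$-measurable. Exactness gives
$$\mathsf r^2+\dots+\mathsf r^N=c\quad\text{almost everywhere on }\Omega\cap B.\tag{8}$$
Given $\mathcal F$ and the other honest reference values, (8) allows only one value of $\mathsf r^j$. Hence, almost everywhere on $\Omega\cap B$, each $\mathsf r^j$ is an atom of its conditional law given $\mathcal F$.

Every atom is a conditional quantile at some rational level, and there are countably many choices of levels. Thus some $\mathcal F$-measurable vector $a$ equals $(\mathsf r^2,\dots,\mathsf r^N)$ on a subset of $\Omega\cap B$ of positive measure.

Write $a$ as a Borel function of $\zeta(T)$ and the sequence $(Y_k)$, and evaluate this function on the true execution. It is an almost sure limit of finite-valued Borel functions of $(\zeta(T),Y_k)$. These are obtained by applying martingale convergence to the entries of $\arctan a$, transforming back and rounding. We use them as the maps $\Psi_k$, which proves (b).

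For (a), we have $T=0$ and omit Step 1. The initial states are independent under the true law, which we use in place of $\mathbb Q$. Now (8) holds almost surely. The conditional variances of the honest reference values given $\mathcal F$ sum to zero, so each value is $\mathcal F$-measurable. The same choice of $\Psi_k$ recovers them almost surely. ∎

Lemmas 3.2 and 3.4 give our main result, on taking $d=n-c_N$.

**Theorem 3.5 (The observer order that an algorithm can resist).** *Let $\mathcal G$ be a strongly connected and weight-balanced digraph with $N\ge3$ agents, and let $h=\lfloor(N-1)/2\rfloor$. In the model (2)–(3), let $m^\star$ be the largest $m$ for which some exact algorithm of order $n$ and finite duration is $m$-private. For every $n>c_N$ for which the left side is nonnegative,*
$$h(n-c_N)^2-n-h\ \le\ m^\star\ \le\ \frac{(N-1)\,n(n+1)}2+Nn .$$
*In particular, $m^\star=\frac{N-1}{2}n^2+O_N(n)$ for odd $N$. No exact intrinsic algorithm of order $n$ is $(Nn+1)$-private.*

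**Remark 3.1 (A lighter algorithm).** The large overhead $c_N$ is needed only to gain the factor $h$. Suppose instead that each pair $\{i,i+1\}$, with indices modulo $N$, performs one exchange and adds the key to its two masks with opposite signs. The agents then run (1) from $\mathsf r^i+g\mu^i$. This algorithm has order $n=d+4$ and duration $O(N^2n^2)$.

Both conclusions of Lemma 3.2 hold for it when $m\le(n-4)^2-n-1$. Indeed, Lemma 3.1(b) with $q=1$ replaces the keys of all $N-2$ honest pairs by fresh variables. These pairs form a path through the honest agents, which gives (4). □

**Remark 3.2 (The neighborhood condition of [1]).** Suppose that agent $1$ hears agent $i$ and its out-neighbors, but not necessarily everyone. Treat the other $N-2$ honest agents as one block, and repeat the proof of Lemma 3.4 with two blocks. Lemma 3.3 then makes at most $n$ passes, each adding at most $(N-1)n$ entries. So for every exact algorithm of finite duration, order $(N-1)n^2+Nn+1$ suffices to recover $\mathsf r^i$ with positive probability. For an intrinsic algorithm, order $Nn+1$ recovers it almost surely. □

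It remains to ask whether finite duration is needed in Theorem 3.5. The following algorithm shows that it is.

**Algorithm B.** Start with $\mu^i=0$. In epoch $\ell=1,2,\dots$, do the following.

1. For each pair $\{i,i+1\}$ in turn, with indices modulo $N$, both agents draw private uniform indices in $\{1,\dots,\ell\}$. Agent $i$ draws and announces Gaussian numbers $P_1,\dots,P_\ell$. Each of the two agents keeps the number at its own index, and then they announce their indices. If the indices agree, agent $i$ adds the kept number to its mask and agent $i+1$ subtracts it.
2. Each agent draws a Gaussian $\xi^i_\ell$ and announces $\mathsf r^i+\mu^i+2^{-\ell}\xi^i_\ell$. Every agent sets $x^i$ to the mean of these $N$ numbers.

The seven states are $\mathsf r^i$, $x^i$, $\mu^i$, a buffer, an index, a kept number and a running sum.

**Theorem 3.6 (Unending perturbations defeat every finite order).** *On every strongly connected digraph with $N\ge3$ agents, Algorithm B is exact and is $m$-private for every $m$.*

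*Proof.* The masks sum to zero. After epoch $\ell$, the agreement error is therefore $2^{-\ell}N^{-1}\sum_i\xi^i_\ell$, which tends to zero almost surely.

Every honest agent belongs to an honest pair $\{i,j\}$ with $j=i+1$. Fix such a pair and an observer of order $m$. Let $A$ be the event that the observer recovers $\mathsf r^i$ or $\mathsf r^j$.

Fix $\ell_0$. For $\ell\ge\ell_0$, let $C_\ell$ be the event that $\ell$ is the first epoch from $\ell_0$ on in which the indices of this pair agree. Agreements are independent and have probabilities $1/\ell$, whose sum diverges. Hence $\sum_{\ell\ge\ell_0}\Pr(C_\ell)=1$.

Consider this pair's stream $P$ in epoch $\ell$. Let $Z$ collect the reference values and everything drawn up to the end of the stream, except $P$ and the draws producing the two indices. At the end of the stream, $(\zeta,s^1)=\varphi(Z,P)$, where $\varphi$ is piecewise analytic with $m+7$ entries.

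Call an index $a$ *exposed* if $dP_a\in\operatorname{span}(dZ,d\varphi)$ at $(Z,P)$, using the piece that contains this point. At most $m+7$ indices are exposed. Given $(Z,P)$ and $C_\ell$, the common index is uniform, so it is exposed with probability at most $(m+7)/\ell$.

On the part of $C_\ell$ where the common index $a$ is not exposed, apply Lemma 3.1(a) with $G=(Z,\varphi)$ and $K=P_a$. The rest of the execution depends on $P$ only through $\varphi$ and $P_a$. We may therefore replace the number used in the masks by a fresh variable $\kappa$.

In this modified experiment, consider on $C_\ell$ the shift by $t\in\mathbb R$ given by
$$\mathsf r^i\mapsto\mathsf r^i+t,\qquad\mathsf r^j\mapsto\mathsf r^j-t,\qquad\kappa\mapsto\kappa-t,$$
$$\xi^i_{l}\mapsto\xi^i_l-2^lt,\qquad\xi^j_l\mapsto\xi^j_l+2^lt\qquad(l<\ell).$$
It changes no announcement, and hence no estimate. So each line in this direction meets $A\cap C_\ell$ in at most two points. The shift involves only finitely many Gaussian coordinates. By Fubini's theorem, $A\cap C_\ell$ has probability zero in the modified experiment.

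In the true experiment, up to a null set, $A\cap C_\ell$ can thus occur only if the common index is exposed. Therefore
$$\Pr(A)\le\sum_{\ell\ge\ell_0}\Pr(C_\ell)\,\frac{m+7}{\ell}\le\frac{m+7}{\ell_0}.$$
Letting $\ell_0\to\infty$ completes the proof. ∎

Theorem 3.6 excludes convergent observers such as that of [1]. It does not exclude accurate approximations of the reference values.

## 4 Demonstration Examples

A single exchange between two agents illustrates both bounds. After the stream, the agents hold $(\alpha,P(\alpha,\cdot))$ and $(\beta,P(\cdot,\beta))$, each with $d+1$ entries. These states are independent over $P$. Without $P$ they are dependent, because they satisfy one relation: the first polynomial evaluated at $\beta$ equals the second evaluated at $\alpha$.

The observer of Lemma 3.3 stores $P(\alpha^*,\cdot)$ and $P(\cdot,\beta^*)$ for points of its own choice. Its successive passes add $2d-1,\,2d-3,\,\dots,\,1$ entries, for a total of $d^2$. By Lemma 3.1(b), with $d^2-1$ entries the key still has a conditional density.

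Next consider complete graphs, on which the algorithm of [1] protects no agent. The table evaluates our bounds for three agents and for five agents, the size of the power dispatch example in [1]. For $N=5$ we have $h=2$, $L=31$ and $c_5=128$.

| Observer order | $N=3,\ n=104$ | $N=5,\ n=1128$ |
|---|---:|---:|
| Defeats every exact intrinsic algorithm almost surely | 313 | 5,641 |
| Resisted by the algorithm of Remark 3.1 | 9,895 | 1,262,247 |
| Resisted by Algorithm A | – | 1,998,870 |
| Defeats every exact finite-duration algorithm with positive probability | 11,233 | 2,552,665 |

The entry for Algorithm A is omitted for $N=3$, where $h=1$ and pooling gives no gain.

## 5 Conclusion

We studied exact average consensus against a passive agent that hears every message but runs a piecewise analytic observer of finite order. In this model the topological restriction of [1] can be removed, and perturbations govern how large an observer can be resisted. Private initial conditions alone resist order at most $Nn$. Perturbations of finite duration raise the threshold to $(N-1)n^2/2+O_N(n)$ for odd $N$. Perturbations that never stop prevent exact recovery at every finite order.

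Three questions remain open. For even $N$, our bounds place the leading coefficient only between $(N-2)/2$ and $(N-1)/2$. We do not know whether the overhead $c_N$ can be made polynomial in $N$ with the same leading term. Finally, we prove no quantitative lower bound on the success probability in Lemma 3.4(b).
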